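\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\ddim}{ddim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{A Short Proof of Dimension Reduction for Min-Sum \texorpdfstring{$k$}{k}-Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In min-sum $k$-clustering, a partition of $n$ points into $k$ clusters pays
for every distance between two points of the same cluster. Dallal and
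Krauthgamer recently proved that for Euclidean inputs of doubling dimension
$D$, a Gaussian map to dimension
$O(\varepsilon^{-2}(D\log(1/\varepsilon)+\log k+\log\log n))$ preserves the
costs of all $k$-partitions within factor $1\pm\varepsilon$.

We give a short proof of their theorem. It consists of two counting arguments
and one telescoping sum, and its only outside ingredient is the chi-squared
tail bound. It also removes the factor $\log(1/\varepsilon)$. The same lemmas
yield brief proofs of their bound for inputs of small aspect ratio and of their
coreset theorem, the latter with a deterministic construction.
\end{abstract}

\section{Introduction}

Min-sum $k$-clustering measures the quality of a cluster by the distances among
its members, without reference to a center. Its input is a metric space
$(X,\dist)$ with $n\ge2$ points. A \emph{$k$-partition} $\calP$ divides $X$
into at most $k$ nonempty clusters, and its cost is
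\[
    \cost(\calP)=\sum_{A\in\calP}\sum_{x,y\in A}\dist(x,y),
\]
where pairs are ordered. We write $\OPT$ for the least cost of a $k$-partition.
Given a map $g$ from $X$ to a metric space, $\cost(g(\calP))$ denotes the same
sum with each distance measured between $g(x)$ and $g(y)$. The aim is to find a
map that compresses the input and changes none of these costs by much.

Two parameters of the input appear in the bounds. The \emph{doubling dimension}
$\ddim(X)$ is the least $D\ge1$ for which $2^D$ balls of radius $r/2$ suffice
to cover any ball of radius $r$ in $X$, for all $r>0$~\cite{GKL03}. The
\emph{aspect ratio} is the largest distance in $X$ divided by the smallest
nonzero one.

\paragraph{Dimension reduction.}
A \emph{Gaussian JL map} $f:\R^d\to\R^t$ is multiplication by a matrix of
independent $N(0,1/t)$ entries. For $t=O(\varepsilon^{-2}\log n)$, it is likely
to preserve all distances in $X\subseteq\R^d$, and hence all costs, within
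factor $1\pm\varepsilon$; this is the Gaussian form of the
Johnson--Lindenstrauss Lemma~\cite{JL84}. The main theorem of Dallal and
Krauthgamer~\cite[Theorem~1.2]{DK26} says that far fewer dimensions are needed
for the costs alone. For $0<\varepsilon<1/4$ and a large enough constant $c$,
the costs of all $k$-partitions are preserved within factor $1\pm\varepsilon$,
with probability at least $4/5$, whenever
\begin{equation}\label{eq:dk}
    t\ge c\varepsilon^{-2}
    \bigl(\ddim(X)\log(1/\varepsilon)+\log k+\log\log n\bigr).
\end{equation}

\paragraph{Coresets.}
The same paper also reduces the number of points. It calls $S\subseteq X$ a
\emph{movement-based $\varepsilon$-coreset}, with movement rule $\pi:X\to S$
and weights $|\pi^{-1}(z)|$ for $z\in S$, if
$\cost(\pi(\calP))\in(1\pm\varepsilon)\cost(\calP)$ for every $k$-partition
$\calP$. Dimension reduction and coresets are analyzed there by separate
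arguments. Our starting point is that local density, which \cite{DK26} uses
only for coresets, makes dimension reduction much easier.

\subsection{Our Results}

Our main contribution is a short proof of the following theorem.

\begin{restatable}[Dimension Reduction for Doubling Sets]{theorem}{MainDoubling}
\label{thm:doubling}
For some universal constant $c$, the following holds for every $n$-point set
$X\subseteq\R^d$, every $k\ge1$ and all $0<\varepsilon,\delta<1$. If
\[
    t\ge c\varepsilon^{-2}\bigl(\ddim(X)+\log k+\log\log n+\log(1/\delta)\bigr),
\]
then with probability at least $1-\delta$, a Gaussian JL map $f:\R^d\to\R^t$
satisfies $\cost(f(\calP))\in(1\pm\varepsilon)\cost(\calP)$ for all
$k$-partitions $\calP$ of $X$ simultaneously.
\end{restatable}

Taking $\delta=1/5$ gives \cite[Theorem~1.2]{DK26} in full, and shows that the
factor $\log(1/\varepsilon)$ in~\eqref{eq:dk} is unnecessary. The term
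$\varepsilon^{-2}\ddim(X)$ now matches the lower bound for Gaussian JL maps in
\cite[Theorem~3.10]{DK26}.

We also recover two further results, \cite[Theorems~1.3 and~1.4]{DK26}. Neither
is needed for Theorem~\ref{thm:doubling}. In the first, we save an additive
term $\varepsilon^{-2}\log(1/\varepsilon)$.

\begin{theorem}[Dimension Reduction for Bounded Aspect Ratio]
\label{thm:aspect}
If $X\subseteq\R^d$ has aspect ratio at most $\Delta$, then the conclusion of
Theorem~\ref{thm:doubling} also holds for
$t\ge c\varepsilon^{-2}\log(2k\Delta/\delta)$.
\end{theorem}

\begin{restatable}[Greedy Coreset]{theorem}{GreedyCoreset}
\label{thm:coreset}
A deterministic algorithm, given an $n$-point metric space $X$, a bound
$D\ge\ddim(X)$, an integer $k\ge1$ and $0<\varepsilon<1/2$, finds a
movement-based $\varepsilon$-coreset of size $(1/\varepsilon)^{O(D)}k\log n$,
in which each point moves to its nearest representative. It runs in time
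$(1/\varepsilon)^{O(D)}kn\log^3n$, at unit cost per distance query.
\end{restatable}

This running time is near-linear in $n$, as is that of the randomized
construction in~\cite{DK26}. The two bounds depend differently on $k$,
$\varepsilon$ and $D$, and we claim no speedup.

\subsection{Related Work}

The only earlier proof of~\eqref{eq:dk} that we know is the original one. It
applies the sparse-subgraph theorem of Makarychev, Makarychev and
Razenshteyn~\cite{MMR19} to the distorted pairs inside a cluster that may depend
on $f$, and shows that the remaining sparse part keeps its cost. The other pairs
are rounded to nets around the $1$-medians of an optimal partition, and the
rounding is controlled by a ball-expansion bound of Indyk and Naor~\cite{IN07}.
A last reduction passes from one random cluster to all partitions. Our proof
needs no distortion graph, reference centers or random clusters, and it invokes
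neither of these two outside results.

Our geometric lemmas come from a different part of that paper.
Definition~\ref{def:radius} is a ball-counting variant of the density-adaptive
movement scale in \cite[Section~4.2]{DK26}, and Lemmas~\ref{lem:charge}
and~\ref{lem:cover} are streamlined versions of the charging and pair-counting
arguments given there. We prove both in full. Density radii of this kind go back
to Mettu and Plaxton~\cite{MP03}, and they were used in dimension reduction for
facility location in~\cite{NSIZ21}. Deriving dimension reduction from a coreset
construction is an approach of Charikar and Waingarten~\cite{CW25}. Jiang,
Krauthgamer, Sapir, Silwal and Yue~\cite{JKSSY26} carried it out with
movement-based coresets for discrete $k$-median.

Our probabilistic step, Lemma~\ref{lem:chain}, is an instance of the standard
chaining method; see \cite{KM05,IN07,Dir16} for its use with random projections.
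In particular, telescoping the error in squared norms by means of inner-product
estimates appears in the work of Oymak, Recht and Soltanolkotabi~\cite{ORS18}.
The proof of Theorem~\ref{thm:aspect} follows the first-moment argument for
Max-Cut in \cite[Appendix~B]{CJK23}, with an expected-excess bound of the type
used in~\cite{MMR19}.

\subsection{Technical Overview}

We prove one inequality for all pairs of points, and then sum it. Give each
point $x$ a radius $\rho(x)$, roughly the smallest $r$ such that
$r\,|B(x,r)|^2\ge\OPT/k$. The inequality is
\begin{equation}\label{eq:overview}
    \bigl|\norm{f(x)-f(y)}-\norm{x-y}\bigr|
    \le O(\varepsilon)\bigl(\norm{x-y}+\rho(x)+\rho(y)\bigr).
\end{equation}

The radii are small enough that the right-hand side sums to
$O(\varepsilon)\cost(\calP)$ over the pairs within the clusters of any $\calP$.
Indeed, if the cluster of $x$ is large, then most of it lies at distance
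$\Omega(\rho(x))$ from $x$, and these distances pay for $\rho(x)$. Otherwise an
allowance of $O(\OPT/k)$ per cluster pays for it.

The radii are also large enough that only $O(k)$ points of the same radius can
be far apart relative to that radius. With more of them, every $k$-partition
would mix their balls and cost more than $\OPT$. There are $O(\log n)$ possible
radii, so $2^{O(iD)}k\log n$ points approximate every $x$ within $2^{-i}\rho(x)$,
where $D=\ddim(X)$. Chaining over $i$ then gives~\eqref{eq:overview}.

\subsection{Conclusions}

The event~\eqref{eq:overview} does not mention partitions, which is why a
partition chosen after seeing $f$ needs no special care. The argument also uses
no cancellation between pairs: even the sum of the absolute errors within the
clusters is at most $\varepsilon\cost(\calP)$. We do not revisit the other
results of~\cite{DK26}, such as the lower bounds, the streaming algorithms and
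the extension to powers of distances.

\section{Preliminaries}

\subsection{Balls and Doubling Metrics}

Throughout, $\log$ is in base $2$, $D\ge1$ is an upper bound on $\ddim(X)$, and
$B(x,r)=\{y\in X:\dist(x,y)\le r\}$ for $x\in X$. Applying the definition of
doubling dimension $j$ times covers a ball of radius $r$ by at most $2^{jD}$
balls of radius $2^{-j}r$.

\subsection{Gaussian JL Maps}

For a Gaussian JL map $f:\R^d\to\R^t$, define the quadratic form
$q(v)=\norm{f(v)}^2-\norm{v}^2$. Factoring this difference of squares gives, for
$v\neq0$,
\begin{equation}\label{eq:squares}
    \bigl|\norm{f(v)}-\norm{v}\bigr|\le |q(v)|/\norm{v}.
\end{equation}
For a fixed unit vector $v$, the variable $t\norm{f(v)}^2$ is chi-squared with
$t$ degrees of freedom. Its standard tail bound
\cite[Proposition~2.9 and Example~2.11]{Wai19} states that for all fixed
$v\in\R^d$ and $s>0$,
\begin{equation}\label{eq:chi}
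    \Pr\bigl[|q(v)|>s\norm{v}^2\bigr]\le 2e^{-t\min\{s,s^2\}/8}.
\end{equation}
We use it in the following polarized form.

\begin{lemma}[Gaussian Increment Tail]\label{lem:tail}
For all fixed $u,w\in\R^d$ and $0<\eta\le1\le\lambda$,
\[
    \Pr\bigl[|q(u)-q(w)|>\lambda\eta\,\norm{u-w}\,\norm{u+w}\bigr]
    \le 4e^{-\lambda\eta^2t/8}.
\]
\end{lemma}

\begin{proof}
We may assume $u\ne\pm w$. Let $a$ and $b$ be the unit vectors in the directions
of $u-w$ and $u+w$. Since $q$ is a quadratic form,
\[
    q(u)-q(w)=\norm{u-w}\,\norm{u+w}\cdot\frac{q(a+b)-q(a-b)}{4}.
\]
Apply~\eqref{eq:chi} to $a+b$ and to $a-b$ with $s=\lambda\eta$, and note that
$\norm{a+b}^2+\norm{a-b}^2=4$ and $\min\{s,s^2\}\ge\lambda\eta^2$.
\end{proof}

\section{Dimension Reduction for Min-Sum \texorpdfstring{$k$}{k}-Clustering}

We first prove the main theorem, repeated here, and then turn to the aspect
ratio.

\MainDoubling*

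\subsection{Preliminaries: The Density Radius}

This subsection applies to any finite metric space. Fix a parameter $\Lambda>0$,
which will equal $\OPT$ in the proof of Theorem~\ref{thm:doubling}.

\begin{definition}[Density radius]\label{def:radius}
For $h\in\{1,2,4,8,\ldots\}$, let $r_h=\Lambda/(kh^2)$, and call $x\in X$
\emph{$h$-dense} if $|B(x,r_h)|\ge h$. The \emph{density radius} of $x$ is
$\rho(x)=r_h$ for the largest $h$ such that $x$ is $h$-dense.
\end{definition}

Every point is $1$-dense, and none is $h$-dense for $h>n$. Hence $\rho$ is well
defined, and at most $\log(2n)$ values of $h$ are relevant.

\begin{lemma}[Radius Charge]\label{lem:charge}
Every $k$-partition $\calP$ satisfies
\[
    \sum_{A\in\calP}\sum_{x,y\in A}\bigl(\rho(x)+\rho(y)\bigr)
    \le 16\cost(\calP)+32\Lambda.
\]
\end{lemma}

\begin{proof}
Let $x\in A\in\calP$ and $\rho(x)=r_h$. If $|A|\le4h$, then
$\rho(x)\le16\Lambda/(k|A|^2)$. If $|A|>4h$, then, since $x$ is not $2h$-dense,
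more than half of $A$ lies at distance greater than $r_{2h}=\rho(x)/4$ from $x$.
In both cases,
\[
    |A|\,\rho(x)\le 8\sum_{y\in A}\dist(x,y)+\frac{16\Lambda}{k|A|}.
\]
Sum over $x\in A$ and over the at most $k$ clusters, and multiply by $2$.
\end{proof}

\begin{lemma}[Covering the Dense Points]\label{lem:cover}
Suppose $\Lambda\ge\OPT$. For every $h$ and every integer $i\ge1$, the $h$-dense
points can be covered by at most $2k\cdot2^{(i+2)D}$ balls of radius $2^{-i}r_h$.
\end{lemma}

\begin{proof}
Let $Z$ be a maximal set of $h$-dense points with pairwise distances greater
than $3r_h$. The balls $B(z,4r_h)$ for $z\in Z$ cover the $h$-dense points, and
each is covered by at most $2^{(i+2)D}$ balls of radius $2^{-i}r_h$. It thus
suffices to show that $|Z|<2k$.

Otherwise, take $2k$ points $z\in Z$, and choose a group of $h$ points in each
$B(z,r_h)$. Points of different groups are more than $r_h$ apart. By
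Cauchy--Schwarz, at least $(2kh)^2/k=4kh^2$ ordered pairs of chosen points share
a cluster of an optimal partition, whereas only $2kh^2$ ordered pairs share a
group (both counts include the pairs $(x,x)$). Hence
$\OPT\ge2kh^2r_h=2\Lambda>\OPT$, a contradiction.
\end{proof}

\subsection{Upper Bound for Doubling Dimension}

The next lemma turns a sequence of small covers into a bound on the error of
every pair. Here $\rho$ may be any nonnegative function.

\begin{lemma}[Preservation of All Pairs]\label{lem:chain}
Let $X\subseteq\R^d$, $\rho:X\to[0,\infty)$, $K\ge1$ and $0<\eta,\delta<1$.
Suppose that for every integer $i\ge1$ there is a set $N_i\subseteq X$ with
$|N_i|\le K^i$ and $\dist(x,N_i)\le2^{-i}\rho(x)$ for all $x\in X$. If
$t\ge8\eta^{-2}\ln(5K^4/\delta)$, then with probability at least $1-\delta$, a
Gaussian JL map $f:\R^d\to\R^t$ satisfies
\[
    \forall x,y\in X,\qquad
    \bigl|\norm{f(x)-f(y)}-\norm{x-y}\bigr|
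    \le 24\eta\bigl(\norm{x-y}+\rho(x)+\rho(y)\bigr).
\]
\end{lemma}

\begin{proof}
Let $V_0=\{0\}$ and $V_i=\{z-z':z,z'\in N_i\}$ for $i\ge1$. By
Lemma~\ref{lem:tail} with $\lambda=i$ and a union bound, the event
\begin{equation}\label{eq:links}
    \forall i\ge1,\ u\in V_i,\ w\in V_{i-1},\qquad
    |q(u)-q(w)|\le i\eta\,\norm{u-w}\,\norm{u+w}
\end{equation}
fails with probability at most
$\sum_{i\ge1}4K^{4i}e^{-i\eta^2t/8}\le4\sum_{i\ge1}(\delta/5)^i\le\delta$.

Assume~\eqref{eq:links}, and consider distinct $x,y\in X$. Put $v=x-y$ and
$R=\norm{v}+\rho(x)+\rho(y)$, and let $v_i$ be a point of $V_i$ nearest to $v$.
For every $i\ge0$,
\[
    \norm{v-v_i}\le2^{-i}R
    \qquad\text{and}\qquad
    \norm{v_i}\le2\norm{v}.
\]
The first bound is trivial for $i=0$, and for $i\ge1$ it follows by rounding $x$
and $y$ to $N_i$. The second holds because $0\in V_i$, so that
$\norm{v-v_i}\le\norm{v}$. Thus $\norm{v_i-v_{i-1}}\le3\cdot2^{-i}R$ and
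$\norm{v_i+v_{i-1}}\le4\norm{v}$. Since $q(v_0)=0$ and $q(v_i)\to q(v)$,
\[
    |q(v)|\le\sum_{i\ge1}|q(v_i)-q(v_{i-1})|
    \le12\eta R\norm{v}\sum_{i\ge1}i2^{-i}=24\eta R\norm{v}.
\]
The lemma now follows from~\eqref{eq:squares}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doubling}]
Let $D=\ddim(X)$, $K=2k\cdot8^D\log(2n)$ and $\eta=\varepsilon/1200$. As
$\log K=O(D+\log k+\log\log n)$, a large enough $c$ ensures that
$t\ge8\eta^{-2}\ln(5K^4/\delta)$. If $n\le k$, then Lemma~\ref{lem:chain} with
$\rho=0$ and $N_i=X$ shows that all distances are preserved, and we are done.

Otherwise $\OPT>0$, and we let $\rho$ be the density radius for $\Lambda=\OPT$.
Let $N_i$ consist of the centers of the balls in Lemma~\ref{lem:cover}, over all
powers of two $h\le n$. Then $\dist(x,N_i)\le2^{-i}\rho(x)$ for every $x$, and
$|N_i|\le2k\cdot2^{(i+2)D}\log(2n)\le K^i$. So the conclusion of
Lemma~\ref{lem:chain} holds with probability at least $1-\delta$. When it does,
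sum it over the pairs within the clusters of any $k$-partition $\calP$. By
Lemma~\ref{lem:charge} and $\OPT\le\cost(\calP)$,
\[
    |\cost(f(\calP))-\cost(\calP)|
    \le24\eta\bigl(17\cost(\calP)+32\,\OPT\bigr)
    \le\varepsilon\cost(\calP).\qedhere
\]
\end{proof}

\subsection{Upper Bound for Aspect Ratio}

When the aspect ratio is bounded, we can afford to add up the excess error over
all $n^2$ pairs, so Markov's inequality is enough.

\begin{proof}[Proof of Theorem~\ref{thm:aspect}]
Scale $X$ so that its nonzero distances lie in $[1,\Delta]$. A partition of cost
zero consists of singletons and is preserved exactly. By Cauchy--Schwarz, every
other $k$-partition has
\[
    \cost(\calP)\ge\max\{1,\ n^2/k-n\}\ge n^2/(4k^2),
\]
where the last step uses the first term if $n\le2k$ and the second if $n>2k$.

Let $\eta=\varepsilon/2$. For large enough $c$ we have
$\eta^2t/8\ge\ln(16k^2\Delta/\delta)\ge1$. Define the excess error
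$\xi(v)=\max\{0,\ |\norm{f(v)}-\norm{v}|-\eta\norm{v}\}$. For
$0<\norm{v}\le\Delta$, inequality~\eqref{eq:squares} and Lemma~\ref{lem:tail}
with $u=v$ and $w=0$ give
\[
    \E[\xi(v)]\le\eta\norm{v}\int_1^\infty4e^{-\lambda\eta^2t/8}\,d\lambda
    \le4\eta\Delta e^{-\eta^2t/8}\le\frac{\delta\eta}{4k^2}.
\]
By Markov's inequality, $\sum_{x,y\in X}\xi(x-y)\le\eta n^2/(4k^2)$ with
probability at least $1-\delta$. In that case every nonzero cost changes by at
most $\eta\cost(\calP)+\eta n^2/(4k^2)\le\varepsilon\cost(\calP)$.
\end{proof}

\section{Movement Coresets for Min-Sum \texorpdfstring{$k$}{k}-Clustering}

Lemmas~\ref{lem:charge} and~\ref{lem:cover} also give the coreset theorem.
Computing every density radius directly would take quadratic time, but a greedy
algorithm needs only the radii of the points that it selects.

\GreedyCoreset*

\subsection{Construction and Preservation}

Let $\tau$ be the power of $1/2$ with $\varepsilon/640<\tau\le\varepsilon/320$,
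and let $M=2k(8/\tau)^D\log(2n)$. Given $\Lambda>0$, start with $S=\emptyset$
and all points unmarked. While some point $x$ is unmarked, compute $\rho(x)$,
add $x$ to $S$, and mark all of $B(x,\tau\rho(x))$. Finally, let $\pi$ send each
point to a nearest point of $S$.

\begin{lemma}[One Greedy Run]\label{lem:greedy}
If $\Lambda\ge\OPT$, then $|S|\le M$. If $\Lambda\le2\,\OPT$, then $S$ is a
movement-based $\varepsilon$-coreset with movement rule $\pi$.
\end{lemma}

\begin{proof}
The points of $S$ with density radius $r_h$ are $h$-dense and more than
$\tau r_h$ apart, so a ball of radius $\tau r_h/2$ contains at most one of them.
Applying Lemma~\ref{lem:cover} with $2^{-i}=\tau/2$ and summing over $h$ proves
the first claim.

For the second, let $y$ be marked by $x$, where $\rho(x)=r_h$. Since
$\tau\le1/8$, we have $B(y,r_{4h})\subseteq B(x,r_{2h})$, and the latter ball
has fewer than $2h$ points. Hence $y$ is not $h'$-dense for any $h'\ge4h$, that
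is, $\rho(y)\ge\rho(x)/4$. It follows that $\dist(y,\pi(y))\le4\tau\rho(y)$ for
every $y\in X$. By the triangle inequality and Lemma~\ref{lem:charge}, every
$k$-partition satisfies
\[
    |\cost(\pi(\calP))-\cost(\calP)|
    \le4\tau\bigl(16\cost(\calP)+32\Lambda\bigr)
    \le320\tau\cost(\calP)\le\varepsilon\cost(\calP).\qedhere
\]
\end{proof}

\subsection{Proof of the Greedy Coreset Theorem}

It remains to choose $\Lambda$. As in~\cite{DK26}, we try geometrically spaced
values and abandon the runs that select too many points.

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
If $n\le k$, output $X$. Otherwise, select $k+1$ points by farthest-first
traversal~\cite{Gon85}: start from any point, and repeatedly add a point
farthest from those already selected. This takes $O(kn)$ time. Let $L>0$ be the
distance from the last point to the set of the first $k$. The selected points
are pairwise at least $L$ apart, and all of $X$ is within distance $L$ of the
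first $k$. Therefore $L\le\OPT\le2n^2L$.

Run the greedy construction with $\Lambda=L,2L,4L,\ldots$, abandon a run as soon
as $|S|>M$, and output the first run that finishes. By Lemma~\ref{lem:greedy},
this happens no later than the first value $\Lambda\ge\OPT$. So there are
$O(\log n)$ runs, and the last has $\Lambda\le2\,\OPT$. By the same lemma, its
output is an $\varepsilon$-coreset, and its size is at most
$M=(1/\varepsilon)^{O(D)}k\log n$.

Each run has at most $M+1$ iterations, and each iteration scans $X$ once for
each of $O(\log n)$ balls. Computing $\pi$ and the weights takes $O(Mn)$ time.
The total is $O(Mn\log^2n)$.
\end{proof}

\section{AI Disclosure}
This paper, including its proofs, was produced by Claude (Anthropic), an AI
system.

\end{document}
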